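# Sharp Tail Conditions for Estimation of Unnormalized Discrete Models via Empirical Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical localization fits an unnormalized discrete model from its values at the observed states alone. Takenouchi (2026) combined it with deformed Bregman divergences and stated that the resulting estimator can match the maximum likelihood estimator (MLE), also on infinite sample spaces. For exponential families with bounded features, we determine exactly when such a guarantee is possible. Let $\pi_k$ be the $k$-th largest model probability. The deformed Bregman estimator is efficient if and only if $\pi_k=o(k^{-2})$. We construct localized estimators that tolerate heavier tails, and we prove matching lower bounds for all localized estimators. For data within Hellinger distance $n^{-\beta}$ of the model, the necessary and sufficient tail condition has three regimes, with transitions at $\beta=1/4$ and $\beta=3/8$. Requiring B-robustness changes it to $\pi_k=o(k^{-\min\{2,1/(2\beta)\}})$, which is strictly stronger for every $\beta<1/2$.

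**Keywords:** Unnormalized model, Empirical localization, Asymptotic efficiency, B-robustness, Lower bound

## 1 Introduction

The likelihood of a discrete model $q_\theta/Z_\theta$ involves a sum $Z_\theta$ over the whole sample space. Contrastive divergence and noise contrastive estimation replace this sum by simulation, and discrete score matching compares observations with their neighbors. All of them evaluate the model at states outside the dataset.

Empirical localization [2] uses the observed states only. Takenouchi [1] minimizes a deformed Bregman divergence between two localized models and identifies the deformations that give the asymptotic variance of the MLE. With bounded scores, these estimators are also B-robust [1, Remark 2]. Uehara et al. [3] showed, under regularity conditions, that a localized estimator can follow the MLE even when the model is misspecified.

On a fixed finite space every state is eventually observed, so localization costs nothing in the limit. The setting of [1] also includes infinite spaces, where part of the model always stays hidden. In this paper, we ask how large that part may be. We require agreement with the MLE up to $o_p(n^{-1/2})$ for contaminated distributions within Hellinger distance $n^{-\beta}$ of a model distribution $\pi$. Our contributions are the following.

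- **Exact range of the existing estimator.** The efficiency theorem of [1] holds if and only if $\pi_k=o(k^{-2})$. No regular efficient deformation avoids this condition.
- **Optimal range of localization.** We construct estimators that work under weaker conditions, and we prove that no localized estimator works beyond them.
- **Exact price of robustness.** We solve the same problem for B-robust estimators. Under localization, efficiency and robustness conflict even when the score is bounded.

In each entry below, the necessary and sufficient condition is $\pi_k=o(\text{entry})$.

| Range of $\beta$ | Estimator of [1] | Best B-robust localized | Best localized |
|---|---|---|---|
| $0<\beta\le\frac14$ | not treated | $k^{-2}$ | $k^{-2}\log k$ |
| $\frac14<\beta<\frac38$ | $k^{-2}$ | $k^{-1/(2\beta)}$ | $k^{-s}(\log k)^{s-1}$, $s=\frac{1+4\beta}{8\beta-1}$ |
| $\frac38\le\beta\le\frac12$ | $k^{-2}$ | $k^{-1/(2\beta)}$ | $k^{2\beta-2}$ |

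Section 2 gives the definitions. Section 3 contains the estimators and the theorems, Section 4 discusses earlier work, and Section 5 concludes. The lower bounds are proved in the appendices.

## 2 Localized estimators and tail conditions

### 2.1 Setup

Let $\mathcal X=\{1,2,\dots\}$ and $\langle F\rangle=\sum_xF(x)$. Fix a positive probability distribution $\pi$ on $\mathcal X$. For the analysis, label the states so that $\pi_k=\pi(k)$ is nonincreasing.

A *model through $\pi$* is a family
$$q_\theta(x)=q(x)\exp(\theta^T\phi(x)),\qquad \theta\in\mathbb R^m,\quad |\phi(x)|\le1,$$
such that $q_{\theta_0}/\langle q_{\theta_0}\rangle=\pi$ for some $\theta_0$ and $I=\mathrm{Cov}_\pi(\phi)$ is nonsingular.

The data $x_1,\dots,x_n$ are i.i.d. from $p$. Their empirical distribution is $\tilde p$, and $\mathcal Z$ is the set of observed states. The MLE $\hat\theta_{\rm mle}$ equates the model mean of $\phi$ with $\langle\tilde p\phi\rangle$. When $|\langle(\tilde p-\pi)\phi\rangle|$ is small, the inverse function theorem shows that it is a smooth function of $\langle\tilde p\phi\rangle$ and
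$$\hat\theta_{\rm mle}-\theta_0=I^{-1}\langle(\tilde p-\pi)\phi\rangle+O(|\langle(\tilde p-\pi)\phi\rangle|^2).\tag{1}$$

Put $h(p,p')^2=\langle(\sqrt p-\sqrt{p'})^2\rangle$. For $0<\beta\le1/2$, define
$$\delta=n^{-\beta},\qquad \mathcal U_n=\{p:\ p\ge\pi/2,\ h(p,\pi)\le\delta\}.$$
The first constraint says that $p$ is a contamination of $\pi$ with proportion at most $1/2$. The letters $c,C$ denote positive constants that may change between lines.

### 2.2 Deformed Bregman divergence

For distinct $\alpha,\alpha'\in(0,1]$, the objective of [1] is $\sum_{x\in\mathcal Z}\Phi(\tilde r_{\alpha,\theta}(x),\tilde r_{\alpha',\theta}(x))$, where
$$\tilde r_{\alpha,\theta}=\frac{\tilde p^\alpha q_\theta^{1-\alpha}}{\langle\tilde p^\alpha q_\theta^{1-\alpha}\rangle},\qquad \Phi(a,b)=U(f(b))-U(f(a))-U'(f(a))(f(b)-f(a)).$$
We impose the efficiency condition $U''(f(z))f'(z)^2z=1$ of [1, Theorem 1]. We also assume that $f\in C^2(0,1]$ is *regular*:
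$$\left|\frac{zf''(z)}{f'(z)}\right|\le C,\qquad \frac{f'(y)}{f'(z)}\le C\max\{1,z/y\}\qquad(0<y,z\le1).\tag{2}$$
This covers the efficient examples of [1]: the Kullback–Leibler, positive-power, Hellinger and Itakura–Saito deformations.

### 2.3 Empirical localization

**Definition 1.** An estimator is *localized* if it is a measurable function of $(x_i,q(x_i),\phi(x_i))_{i\le n}$ and an independent random seed. The same function must serve all models through $\pi$.

Our lower bounds allow this function to depend on $\pi$ and place no limit on computation.

**Definition 2.** Fix a model and $\beta$.

- An estimator is *$\beta$-efficient* if $\sqrt n(\hat\theta-\hat\theta_{\rm mle})\to0$ in probability, uniformly over $p\in\mathcal U_n$.
- It is *B-robust* if there is $\Gamma<\infty$ such that, for every $\tau>0$, the following has probability tending to one uniformly over $\mathcal U_n$. Replacing at most $\tau\sqrt n$ observations by arbitrary states, with the seed fixed, moves the estimate by at most $\Gamma\tau/\sqrt n$.

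Each $\beta$-efficient estimator has the limit law $N(0,I^{-1})$ at $p=\pi$. Smaller $\beta$ requires agreement with the MLE under larger misspecification. The constant $\Gamma$ is a sample version of the gross-error sensitivity. The MLE itself has both properties.

### 2.4 Tail conditions

Define
$$S(z)=\langle\min\{\pi,z\}\rangle,\qquad W(z)=\pi\{x:z/2<\pi(x)\le z\}.$$
Always $S(z)\to0$ as $z\to0$, and $S(Cz)\le CS(z)$ for $C\ge1$. Since $p\le2\pi+2(\sqrt p-\sqrt\pi)^2$,
$$\langle\min\{p,1/n\}\rangle\le2S(1/n)+2\delta^2\qquad(p\in\mathcal U_n).\tag{3}$$

**Lemma 1.** Let $s>1$, let $M(z)$ be either $1$ or $\log(1/z)$, and put $\Lambda(z)=(zM(z))^{1-1/s}$. The following are equivalent:
$$\pi_k=o\big(k^{-s}M(1/k)^{s-1}\big),\qquad S(z)=o(\Lambda(z)),\qquad W(z)=o(\Lambda(z)).$$

*Proof.* Let $N(z)=\#\{x:\pi(x)>z\}$, so that $\pi_k>z$ exactly when $N(z)\ge k$. The regularly varying functions $k^{-s}M(1/k)^{s-1}$ and $\Lambda(z)/z$ are inverse to each other up to constant factors. The first condition is therefore equivalent to $zN(z)=o(\Lambda(z))$. Now use $W(z)\le zN(z/2)$ and
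$$zN(z)\le S(z)\le\sum_{i\ge0}W(2^{-i}z)+\sum_{i\ge1}2^{1-i}W(2^iz).$$
If $W=o(\Lambda)$, the terms with $2^iz$ above a fixed constant contribute $O(z)$. The others sum geometrically, because $0<1-1/s<1$. ∎

## 3 Proposed estimator and statistical properties

### 3.1 Range of the deformed Bregman estimator

Let $G(\theta)$ be the gradient of the objective in Section 2.2, and put $\omega=(\alpha-\alpha')^2$.

**Lemma 2.** If $h=h(\tilde p,\pi)$ and $|\theta-\theta_0|$ are small, then
$$G(\theta_0)=-\omega\langle(\tilde p-\pi)\phi\rangle+O(h^2),\qquad G'(\theta)=\omega I+O(h+|\theta-\theta_0|).$$

*Proof.* Rescaling $q$ and centering $\phi$ leave the objective unchanged. We may thus take $\theta_0=0$, $q=\pi$ and $\langle\pi\phi\rangle=0$. The function $f_*=U'\circ f$ has derivative $1/(zf'(z))$ and also satisfies (2). Put
$$P=a\,\partial_a\Phi=\int_b^a\frac{f'(z)}{f'(a)}dz,\qquad Q=b\,\partial_b\Phi=\int_a^b\frac{f_*'(z)}{f_*'(b)}dz.$$
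Evaluate these at $a=\tilde r_{\alpha,\theta}(x)$ and $b=\tilde r_{\alpha',\theta}(x)$, with $P=Q=0$ off $\mathcal Z$. With $\mu_\alpha=\langle\tilde r_{\alpha,\theta}\phi\rangle$,
$$G=\big\langle(1-\alpha)P(\phi-\mu_\alpha)+(1-\alpha')Q(\phi-\mu_{\alpha'})\big\rangle.\tag{4}$$

Write $a=yt^\alpha e^u$ and $b=yt^{\alpha'}e^v$, where $y=\pi(x)$ and $t=\tilde p(x)/y$. For $\alpha<1$, $a,b\le1$ and $|u|,|v|\le1$, we claim
$$\begin{aligned}P/y&=(\alpha-\alpha')(t-1)+O\big((\sqrt t-1)^2+|u|+|v|\big),\\ \partial_uP/y&=1+O(|t-1|+|u|+|v|),\\ \partial_vP/y&=-1+O(|t-1|+|u|+|v|).\end{aligned}\tag{5}$$
Indeed, $\partial_uP=a-Paf''(a)/f'(a)$ and $\partial_vP=-bf'(b)/f'(a)$. For $t\in[1/2,2]$, the claim follows from $f'(z)/f'(a)=1+O(|\log(z/a)|)$. For other $t$, (2) gives
$$|P|\le C\big(b+a\log^+(a/b)\big)\le Cy(1+t).$$
Both derivatives obey the last bound too, which proves the claim. By symmetry, (5) holds for $-Q$ when $\alpha'<1$. A term with exponent one does not appear in (4).

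We have $|t^\alpha-1-\alpha(t-1)|\le C(\sqrt t-1)^2$ and $\langle|\tilde p-\pi|\rangle\le2h$. Hence $u,v=O(h^2+|\theta|)$, uniformly in $x$. It follows that $\mu_\alpha$, $\mu_{\alpha'}$, $(1-\alpha)\langle|P|\rangle$ and $(1-\alpha')\langle|Q|\rangle$ are all $O(h+|\theta|)$. Substituting (5) into (4) proves the first formula. For the second, differentiate (4), using $\nabla u=(1-\alpha)(\phi-\mu_\alpha)$, its analogue for $v$, and the boundedness of $\nabla\mu_\alpha$ and $\nabla\mu_{\alpha'}$. ∎

For small $h$, the objective therefore has exactly one stationary point in a fixed small ball around $\theta_0$. We call it $\hat\theta_{U,f}$. Every consistent choice of stationary point agrees with it with probability tending to one. Lemma 2 and (1) give
$$|\hat\theta_{U,f}-\hat\theta_{\rm mle}|\le C\,h(\tilde p,\pi)^2.\tag{6}$$

**Theorem 1.** Fix $U,f,\alpha,\alpha'$ as in Section 2.2, and fix $\beta\in(1/4,1/2]$. The following are equivalent.

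1. $\pi_k=o(k^{-2})$.
2. $\hat\theta_{U,f}$ is $\beta$-efficient and B-robust in every model through $\pi$.
3. In every model through $\pi$, $\sqrt n(\hat\theta_{U,f}-\theta_0)$ converges in law to $N(0,I^{-1})$ when $p=\pi$.

*Proof.* We have $E(\sqrt{\tilde p(x)}-\sqrt{p(x)})^2\le\min\{2p(x),1/n\}$. Under 1, (3) and Lemma 1 give
$$Eh(\tilde p,\pi)^2\le C(\delta^2+S(1/n))=o(n^{-1/2}).$$
So (6) gives $\beta$-efficiency. Replacing $J\le\tau\sqrt n$ observations changes $\tilde p$ by at most $2J/n$ in squared Hellinger distance, and moves the MLE by at most $CJ/n$. Applying (6) to both samples gives B-robustness.

Statement 2 implies 3 by (1). Appendix A shows that 3 implies 1. ∎

**Example 1.** Let $\pi(x)\propto x^{-s}$ and $\phi(x)=1\{x=1\}$. Use the Kullback–Leibler deformation with $\alpha=1$. Let a star denote conditioning on $x\ge2$. Solving $\tilde r_{\alpha',\theta}(1)=\tilde p(1)$ and applying Hölder's inequality gives
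$$\hat\theta_{\rm mle}-\hat\theta_{U,f}=-\frac{\log\langle\tilde p_*^{\alpha'}\pi_*^{1-\alpha'}\rangle}{1-\alpha'}\ge-\log\pi_*(\mathcal Z)\ge c|\mathcal Z|^{1-s}.$$
Since $E|\mathcal Z|\le nS(1/n)=O(n^{1/s})$, the estimator is not even $\sqrt n$-consistent for $1<s<2$. Thus Lemma 1 and Theorem 1 of [1] need a tail assumption.

### 3.2 Proposed estimator

We replace the model by a signed measure on the observed states that has nearly the same moments.

**Counts.** Put $\bar n=n/2$ and draw $n'\sim\mathrm{Poi}(\bar n)$. Let $K_x$ count $x$ among the first $n'$ observations. Apart from the negligible event $n'>n$, the $K_x$ are independent Poisson variables with means $\lambda_x=\bar np(x)$.

**Pilot.** Scan the states with $K_x>0$ in any fixed order, and greedily select $m+1$ with affinely independent features. Choose $\check q=e^{\check c}q_{\check\theta}$ equal to $K_x/\bar n$ on these states. Put $\ell_x=\bar n\check q(x)$. If either step fails, output zero.

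**Weights.** Choose one of two base sequences:
$$\text{ramp: }\ \gamma_x(j)=(1-8j/\ell_x)_+,\qquad \text{degree }d:\ \ \gamma_x(j)=(-1)^j\binom{d+2}{j+2}\Big/\binom{d+2}2.$$
For the ramp, set $d=0$ in all bounds below. Choose also an order $\rho_x\in\{0,1,2\}$, and define $g_x$ and $\nu$ by
$$\sum_{j\ge0}g_x(j)\frac{\lambda^j}{j!}=\Big(1-\frac\lambda{\ell_x}\Big)^{\rho_x}\sum_{j\ge0}\gamma_x(j)\frac{\lambda^j}{j!},\qquad \nu(x)=\check q(x)\big(1-g_x(K_x)\big).\tag{7}$$
We use three rules: $\rho_x\equiv0$, $\rho_x\equiv1$, and the *mixed rule* $\rho_x=1+1\{\check q(x)>z\}$ with a cutoff $z$.

**Estimate.** Put
$$\hat\theta=\check\theta+\operatorname*{argmin}_{|\eta|\le1}\Big|\big\langle\nu\,e^{\eta^T\phi}(\phi-\langle\tilde p\phi\rangle)\big\rangle\Big|.\tag{8}$$

Since $g_x(0)=1$, the measure $\nu$ is supported on $\mathcal Z$. The estimator is localized, and its objective is a sum of at most $n$ terms.

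**Lemma 3.** Let $d=O(\log n)$. Uniformly over $\mathcal U_n$, we have $|\hat\theta-\hat\theta_{\rm mle}|=O_p(\mathcal B+\sqrt{8^d\mathcal V/n})$, where:

| Rule | $\mathcal B$ | $\mathcal V$ |
|---|---|---|
| $\rho\equiv0$ | $S\big(\frac1{(d+1)n}\big)$ | $S(1/n)+\delta^2$ |
| $\rho\equiv1$ | $\delta^2+\delta\sqrt{S(1/n)}$ | $S(1/n)+\delta^2$ |
| mixed | $\delta^2+\delta\sqrt{S(z)}+\frac{\delta^2}{(d+1)nz}$ | $S(1/n)+\delta^2+\frac{S(z)}{nz}+\frac{\delta^2}{(nz)^2}$ |

*Proof.* **The pilot.** Let $\mathcal S$ be the greedy selection from all of $\mathcal X$. The pilot uses $\mathcal S$ whenever all its counts are positive. On $\mathcal S$ we have $K_x/\bar n=\pi(x)+O_p(\delta)$. The function $\log(\check q/\pi)$ is affine in $\phi$, so its supremum norm is $O_p(\delta)$.

Condition on the counts in $\mathcal S$, which leaves the other counts independent. Outside an event of arbitrarily small probability,
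$$\pi/2\le\check q\le2\pi,\qquad h(p,\check q)\le C\delta,\qquad g_x(K_x)=0\ \text{ on }\mathcal S.$$
In particular $\lambda_x\ge\ell_x/4$. The sums of expectations below run over $x\notin\mathcal S$.

**Reduction to moments.** Put
$$\mathcal E=\sup_{|\eta|\le1}\big|\langle(\check q-\nu)e^{\eta^T\phi}(1,\phi)\rangle\big|.$$
With $\check q$ in place of $\nu$, the vector in (8) vanishes at $\eta_*=\hat\theta_{\rm mle}-\check\theta=o_p(1)$. Its norm is at least $c|\eta-\eta_*|$, because the model covariance of $\phi$ is at least $I/(4e^2)$ on the ball. Hence, whenever $\pi/2\le\check q\le2\pi$ and $|\eta_*|\le1$,
$$|\hat\theta-\hat\theta_{\rm mle}|\le C\mathcal E.\tag{9}$$
Expanding the exponential gives
$$\mathcal E\le\sum_{k\ge0}\frac1{k!}\Big|\sum_x\check q(x)g_x(K_x)\,\phi(x)^{\otimes k}\otimes(1,\phi(x))\Big|.$$
The tensors have Euclidean norm at most $\sqrt2$. By independence,
$$E\mathcal E\le C\sum_x\check q\,|Eg_x(K_x)|+C\Big(\sum_x\check q^2Eg_x(K_x)^2\Big)^{1/2}.\tag{10}$$

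**Bias.** By (7), $Eg_x(K_x)=(1-p/\check q)^{\rho_x}F_x$, where $F_x=E\gamma_x(K_x)$. We claim
$$|F_x|\le\min\{1,\ C/((d+1)\lambda_x)\}.\tag{11}$$
For the ramp, use $\ell_x\le4\lambda_x$ and the Chernoff bound
$$\Pr(K_x\le j)\le2^je^{-\lambda_x/2}.\tag{12}$$
For degree $d$, we have $F_x=e^{-\lambda_x}L_d^{(2)}(\lambda_x)/\binom{d+2}2$. The Laguerre polynomials satisfy $|L_k^{(i)}(\lambda)|\le\binom{k+i}ke^{\lambda/2}$ for $i,\lambda\ge0$ [14, (18.14.8)], which gives $|F_x|\le1$. Moreover, $y=L_{d+2}^{(0)}$ satisfies
$$y'=-L_{d+1}^{(1)},\qquad y''=L_d^{(2)},\qquad \lambda y''+(1-\lambda)y'+(d+2)y=0.$$
Thus $\lambda|L_d^{(2)}(\lambda)|\le(d+2)(2+\lambda)e^{\lambda/2}$, which proves (11).

For order zero, (11) gives $\sum\check q|F_x|\le CS(1/((d+1)n))$.

For order one on a set $A$, the Cauchy–Schwarz inequality gives
$$\sum_A|p-\check q||F_x|\le h(p,\check q)^2+2h(p,\check q)\Big(\sum_A\check q|F_x|\Big)^{1/2}.$$
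The last sum is at most $CS(1/n)$. For $A=\{\check q\le z\}$, it is also at most $CS(z)$.

For order two, the contribution of a state is
$$\frac{(p-\check q)^2}{\check q}|F_x|\le(\sqrt p-\sqrt{\check q})^2\Big(2+\frac{2\lambda_x}{\ell_x}\Big)|F_x|\le C(\sqrt p-\sqrt{\check q})^2\Big(1+\frac1{(d+1)nz}\Big).$$
These bounds give $\mathcal B$.

**Variance.** From (7),
$$g_x(j)=\gamma_x(j)-\rho_x\frac{j\gamma_x(j-1)}{\ell_x}+1\{\rho_x=2\}\frac{j(j-1)\gamma_x(j-2)}{\ell_x^2}.$$
This vanishes for $j>\ell_x/8+2$ with the ramp, and for $j>d+2$ otherwise. In both cases,
$$\ell_x|g_x(j)|\le C2^d\big(\ell_x+1\{j\ge1\}+1\{j\ge2,\rho_x=2\}/\ell_x\big).$$
Using (12) for the first term, we obtain
$$\ell_x^2Eg_x(K_x)^2\le C8^d\Big(\min\{1,\ell_x\}+\min\{1,\lambda_x\}+1\{\rho_x=2\}\frac{\min\{1,\lambda_x^2\}}{\ell_x^2}\Big).$$
By (3), the first two terms sum to at most $Cn(S(1/n)+\delta^2)$. Splitting at $\lambda_x=4\ell_x$ bounds the last fraction by $16+4(\sqrt{\lambda_x}-\sqrt{\ell_x})^2/\ell_x^2$. Its sum over $\{\check q>z\}$ is at most $CS(z)/z+Cn\delta^2/(nz)^2$. Dividing by $\bar n^2$ and using (9) and (10) finishes the proof. ∎

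### 3.3 Efficient estimation

**Theorem 2.** A localized estimator that is $\beta$-efficient in every model through $\pi$ exists if and only if
$$\pi_k=\begin{cases}o(k^{-2}\log k),&0<\beta\le1/4,\\ o\big(k^{-s}(\log k)^{s-1}\big),\quad s=\dfrac{1+4\beta}{8\beta-1},&1/4<\beta<3/8,\\ o(k^{2\beta-2}),&3/8\le\beta\le1/2.\end{cases}$$

*Proof.* Necessity is proved in Appendix B. For sufficiency we use Lemmas 1 and 3, checking that $\mathcal B=o(n^{-1/2})$ and $8^d\mathcal V\to0$. Below, $c_\beta>0$ is sufficiently small and $w_n\to\infty$ sufficiently slowly.

For $\beta\le1/4$, use $\rho\equiv0$ and degree $d=\lfloor c_\beta\log n\rfloor$. Since $S(z)=o(\sqrt{z\log(1/z)})$, we have $\mathcal B=o(n^{-1/2})$. Also $\mathcal V$ is at most a negative power of $n$, which absorbs $8^d$.

For $1/4<\beta<3/8$, use the same degree and the mixed rule with $z=w_nn^{-1/2-2\beta}/\log n$. Then $S(z)=o(n^{2\beta-1})$ and $\delta^2/((d+1)nz)=O(n^{-1/2}/w_n)$, so $\mathcal B=o(n^{-1/2})$. The last two terms of $\mathcal V$ are $O(n^{4\beta-3/2}\log n)$ and $O(n^{2\beta-1}\log^2n)$. Again $\mathcal V$ is at most a negative power of $n$.

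For $3/8\le\beta<1/2$, use the ramp and the mixed rule with $z=w_nn^{2\beta-2}$. Then $S(z)=o(n^{2\beta-1})$ and $\delta^2/(nz)=n^{1-4\beta}/w_n=o(n^{-1/2})$. The last two terms of $\mathcal V$ are $o(1)$ and $O(n^{2-6\beta})$.

For $\beta=1/2$, use the ramp with $\rho\equiv1$. Only $S(1/n)\to0$ is needed. ∎

**Remark 1.** These estimators depend on $\pi$ only through the slowly growing tuning sequence $w_n$. At $\beta=1/2$ there is no tuning, and the condition $\pi_k=o(1/k)$ always holds. A single localized estimator is thus efficient at the model for every tail.

### 3.4 Robust estimation

**Theorem 3.** A localized estimator that is both $\beta$-efficient and B-robust in every model through $\pi$ exists if and only if
$$\pi_k=o\big(k^{-\min\{2,\,1/(2\beta)\}}\big).$$

*Proof.* Necessity is proved in Appendix B. For sufficiency use the ramp, with $\rho\equiv0$ if $\beta\le1/4$ and $\rho\equiv1$ otherwise. In these two cases $S(1/n)$ is $o(n^{-1/2})$ and $o(n^{2\beta-1})$, respectively. The proof of Lemma 3 gives $\mathcal E=o_p(n^{-1/2})$, and hence $\beta$-efficiency.

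For these weights,
$$\bar n(\check q-\nu)=(\ell-8K)_+-\rho K\big(1-8(K-1)/\ell\big)_+.$$
The right side changes by at most $11$ when $K$ changes by one. Its derivative in $\log\ell$ is at most $\ell+K$ in absolute value.

Now replace $J\le\tau\sqrt n$ observations. The counts change by at most $2J$ in total. With probability tending to one, the pilot still uses $\mathcal S$, and $\log\check q$ changes uniformly by at most $CJ/n$. So $\check q-\nu$ changes by at most $CJ/n$ in $\ell_1$ norm, and $\mathcal E$ increases by at most $CJ/n$. The MLE also moves by at most $CJ/n$. Applying (9) to both samples, the estimate moves by at most $CJ/n+o_p(n^{-1/2})$, with $C$ independent of $\tau$. ∎

**Remark 2.** For each $\beta<1/2$, the distribution $\pi_k\propto k^{-\min\{2,1/(2\beta)\}}$ satisfies the condition of Theorem 2 and violates that of Theorem 3. Efficient localized estimators then exist, but each loses B-robustness in some model with a bounded score.

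**Example 2.** Let $\pi_k\propto k^{-3/2}$. The estimator of [1] can fail even without misspecification. A B-robust localized estimator can be $\beta$-efficient exactly when $\beta>1/3$. Without the robustness requirement, the range is exactly $\beta\ge5/16$.

## 4 Related works

### 4.1 Relation with localized and minimum disparity estimators

Empirical localization is due to Takenouchi and Kanamori [2]. The efficiency results in [1–3] expand an estimating equation around the true distribution and do not identify a tail threshold. Theorems 2 and 3 apply to all those constructions, since each is localized.

For normalized models, Simpson [4] and Lindsay [5] proved efficiency of minimum Hellinger and disparity estimators under summability conditions involving $\sqrt\pi$. Our use of the squared Hellinger distance as a remainder in (6) follows their approach. The condition in Theorem 1 is weaker than $\langle\sqrt\pi\rangle<\infty$, and it is also necessary.

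### 4.2 Relation with estimation of the unseen

The first-order correction in (7) is a version of the Good–Turing formula [6]. The second-order correction follows the principle of higher-order bias reduction [13].

Gaining a logarithm in effective sample size is a known phenomenon for support size and species estimation [7–9]. Our polynomial weights and moment-matching priors adapt the methods of that literature, in particular those of Wu and Yang [8]. Polyanskiy and Wu [10] explain the duality between the two. The additional constraint here is the Hellinger radius. It leads to the double zero in (7) and to priors that combine two nearby points with a distant grid. These produce the middle regime of Theorem 2.

### 4.3 Relation with estimation of the normalization constant

Beretta and Tětek [11] and Braams [12] estimate a normalization constant from samples whose weights are revealed. Their proportional samples follow the revealed weights exactly. Our thresholds arise from allowing a small discrepancy between the two.

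## 5 Conclusions

We found necessary and sufficient tail conditions for a localized estimator to reproduce the MLE, with and without B-robustness. The deformed Bregman estimator stops at inverse-square tails, and the estimator (8) reaches the limit for all localized methods.

The positive results assume exponential families with bounded features. Theorem 1 also assumes a regular efficient deformation and $\alpha,\alpha'\in(0,1]$. The lower bounds already hold for one-parameter models.

## Appendix A: Proof of necessity in Theorem 1

**Block models.** Both appendices use the following construction. Take disjoint finite sets $B_l\subset\{3,4,\dots\}$, sample sizes $n_l\to\infty$, signs $\chi_x$, and independent fair signs $\sigma_l$. Put $q_\theta=\pi e^{\theta\phi}$, where
$$\phi(1)=1,\qquad\phi(2)=-1,\qquad\phi(x)=\sigma_l\chi_x\ \ (x\in B_l),$$
and $\phi=0$ elsewhere. Then $\theta_0=0$ and $2\pi_2\le I\le1$.

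Suppose a bounded nonnegative quantity tends to zero for each fixed $\phi$. Its expectation then tends to zero by dominated convergence. At $n=n_l$, its conditional expectation given $\sigma_l=\pm1$ is at most twice as large. Convergence statements valid in every model thus remain valid under either conditioning. Superscripts $\pm$ refer to these two cases, with all other blocks shared.

**The bias cannot vanish.** For $0<t\le1/y$, define
$$A_y(t)=y^{-1}\big[(1-\alpha)P+(1-\alpha')Q\big](yt^\alpha,yt^{\alpha'}),\qquad A_y(0)=0.$$
By (5),
$$|A_y(t)+\omega(t-1)|\le C(\sqrt t-1)^2,\qquad |tA_y'(t)|\le C(1+t).\tag{13}$$
Let $b(y,n)=EA_y(\mathrm{Bin}(n,y)/(ny))$. We claim that there is $C_0$ such that, for all small $y$,
$$y\sum_{1/(C_0y)\le n\le C_0/y}|b(y,n)|\ge1/C_0.\tag{14}$$

Otherwise (14) fails with $C_0=i$ along a sequence $y_i\to0$. By (13), a subsequence of $A_{y_i}$ converges locally uniformly on $(0,\infty)$ to a continuous function $A$ that obeys the first bound in (13). Set $A(0)=0$. Poisson convergence and uniform integrability give
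$$b(y_i,\lceil\lambda/y_i\rceil)\to EA(\mathrm{Poi}(\lambda)/\lambda).$$
By Fatou's lemma and continuity, this limit is zero for every $\lambda>0$. With $t=1/\lambda$, this says
$$A(t)=-\sum_{k\ge2}\frac{t^{1-k}}{k!}A(kt).$$
The finite number $\sup_{t\ge2}|A(t)|/t$ is therefore at most $e^{1/2}-1<1$ times itself. So $A=0$ on $[2,\infty)$. The same identity shows that vanishing on $[T,\infty)$ implies vanishing on $[T/2,\infty)$. Hence $A\equiv0$, which contradicts (13) near $t=1$. This proves (14).

**Choice of blocks.** Suppose $\pi_k\ne o(k^{-2})$. By Lemma 1, along a sequence $z\to0$ there are sets $B\subset\{z/2<\pi\le z\}$ with $|B|\asymp z^{-1/2}$. Sum (14) over $x\in B$ with $y=\pi(x)$, and average over $n\in[1/(C_0z),2C_0/z]$. This gives $n\asymp1/z$ with
$$\sum_{x\in B}\pi(x)|b(\pi(x),n)|\ge cn^{-1/2},\qquad\pi(B)\asymp n^{-1/2}.$$
Choose disjoint such blocks, and let $\chi_x$ be the sign of $b(\pi(x),n_l)$.

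**Contradiction.** Use the same sample from $\pi$ in both cases. By (4), $G(0)$ is linear in $\phi$. We have $h(\tilde p,\pi)=o_p(1)$ and $(\pi+\tilde p)(B_l)=O_p(n^{-1/2})$. Thus the centering terms in (4) contribute $o_p(n^{-1/2})$ to $G^+(0)-G^-(0)$. By the derivative bounds in (5), so does replacing $u,v$ by zero. Therefore
$$G^+(0)-G^-(0)=2\sum_{x\in B_l}\chi_x\pi(x)A_{\pi(x)}\big(\tilde p(x)/\pi(x)\big)+o_p(n^{-1/2}).$$
The sum has mean at least $cn^{-1/2}$. Since $n\pi(x)\asymp1$ on $B_l$, (13) shows that replacing one observation changes it by at most $C/n$. It changes only if the old or new observation lies in $B_l$. The Efron–Stein inequality bounds its variance by $C\pi(B_l)/n=o(1/n)$. Hence $\sqrt n(G^+(0)-G^-(0))\ge c$ with probability tending to one.

If statement 3 held, Lemma 2 would give $\sqrt nG(0)\Rightarrow N(0,\omega^2I)$ in every model. Both sequences $\sqrt nG^\pm(0)$ would then be tight, with $E\arctan(\sqrt nG^\pm(0))\to0$. This is incompatible with their positive difference. ∎

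## Appendix B: Proof of necessity in Theorems 2 and 3

The neighborhoods grow as $\beta$ decreases, and both conditions always hold at $\beta=1/2$. It suffices to treat $1/4\le\beta<1/2$. Suppose that the relevant tail condition fails and that an estimator with the stated properties exists.

Put $\Delta=n^{1/2-2\beta}\le1$, and distinguish three cases.

| Case | Statement | $z_n$ | $D$ |
|---|---|---|---|
| I | Theorem 2, $\beta<3/8$ | $\Delta/(300\,n\log n)$ | $\lceil\log n\rceil$ |
| II | Theorem 2, $\beta\ge3/8$ | $n^{2\beta-2}$ | $0$ |
| III | Theorem 3 | $\kappa/n$, with $0<\kappa\le1$ | $0$ |

**Blocks.** In each case $z_n\le1/n$ and $z_{n+1}/z_n\to1$. The relevant function in Lemma 1 satisfies $\Lambda(z_n)\asymp n^{2\beta-1}$. For every sufficiently small $\varepsilon>0$, that lemma provides infinitely many $n$ and finite sets
$$B\subset\{\pi\le z_n\},\qquad\pi(B)=(1+o(1))\,\varepsilon n^{2\beta-1}.$$
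Choose disjoint such blocks $B_l$. In Case III, use each $\kappa\in\{1,1/2,1/3,\dots\}$ for infinitely many blocks, with its own $\varepsilon$. Limits are then taken along the blocks with one fixed $\kappa$. The constants $c,C$ below do not depend on $\varepsilon$ or $\kappa$.

**Prior.** Take nodes and Lagrange coefficients
$$t_{-1}=1,\qquad t_0=1+\Delta,\qquad t_i=\frac{4i^2}\Delta\ \ (1\le i\le D),\qquad e_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}.$$
Interpolation at zero gives $\sum_ie_i=1$ and $\sum_ie_it_i^k=0$ for $1\le k\le D+1$. Since $\prod_{j\ge1}(1-1/(2j^2))>0$, both $|e_{-1}|$ and $|e_0|$ lie in $[1/\Delta,C/\Delta]$. For $i\ge1$,
$$|e_i|=\frac{1+\Delta}{(t_i-1)(t_i-1-\Delta)}\cdot\frac{2(D!)^2}{(D-i)!(D+i)!}\le\frac{16}{t_i^2}.$$

Put $a_i=e_i/\sum_j|e_j|$. Independently for each state in each block, draw $(T_x,\chi_x)=(t_i,\operatorname{sgn}a_i)$ with probability $|a_i|$. Since $\sum_{i\ge1}|a_i|t_i\le C\Delta^2$,
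$$E\chi_x\ge c\Delta,\qquad E(T_x-1)\le C\Delta,\qquad E(\sqrt{T_x}-1)^2\le C\Delta^2.\tag{15}$$

Use these signs in the block model of Appendix A. At $n=n_l$, write $B=B_l$, set $T=1$ outside $B$, and draw the data from
$$p=\pi T/\langle\pi T\rangle.$$
By (15), $\langle\pi T\rangle=1+O_p(n^{-1/2})$. As $T\ge1$, the distribution $p$ is a contamination of $\pi$ with proportion $O_p(n^{-1/2})$. Moreover,
$$Eh(p,\pi)^2\le4Eh(\pi T,\pi)^2\le C\pi(B)\Delta^2\le C\varepsilon\delta^2.$$
For small $\varepsilon$ and large $l$, we thus have $p\in\mathcal U_n$ with probability at least $0.99$ under each sign of $\sigma_l$.

**Coupling.** Let state $x$ emit a Poisson process of rate $n\pi(x)T_x$. The first $n$ arrivals form an i.i.d. sample from $p$. With probability tending to one, they all occur before time $2$.

For $x\in B$, define its *record* as the number of its arrivals before time $2$, together with $\phi(x)$ if that number is positive. Put $\lambda=2n\pi(x)\le2$. The empty record has the same probability under both signs. For $j\ge1$, the probabilities of the record $(j,\pm1)$ differ by $\pm b_j$, where
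$$b_j=\sum_ia_i\operatorname{poi}(j;\lambda t_i),\qquad\operatorname{poi}(j;y)=e^{-y}y^j/j!.$$

Given a coupling of the records, draw $(T,\chi)$ in each case from its conditional law. Share the arrivals outside $B$, and share the arrival times at states with equal records. Let $R$ count the arrivals before time $2$, in both cases together, at states with unequal records.

With probability tending to one, the two samples have at least $n-R$ labelled observations in common. Pair these observations and apply one uniform random permutation to both samples. Each sample keeps its law, and they now differ in at most $R$ positions. Give the estimator the same seed in both cases.

If the records are coupled maximally state by state, then
$$ER=2\sum_{x\in B}\sum_{j\ge1}j|b_j|.\tag{16}$$

*Case I.* We have $2\lambda t_D\le32D/300\le D/e^2$. Expand
$$\operatorname{poi}(j;y)=\sum_{k\ge j}(-1)^{k-j}\binom kj\frac{y^k}{k!}.$$
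The vanishing moments and $\sum_i|a_i|t_i\le C$ give
$$\sum_jj|b_j|\le\sum_{k\ge D+2}\frac{2^{k-1}\lambda^k}{(k-1)!}\Big|\sum_ia_it_i^k\Big|\le C\lambda\sum_{k>D}\frac{(2\lambda t_D)^k}{k!}\le C\lambda e^{-D}.$$
By (16), $ER\le C\pi(B)\to0$.

*Case II.* For $D=0$, we have $a_{-1}=(1+\Delta)/(2+\Delta)\ge1/2$ and
$$b_j=a_{-1}\operatorname{poi}(j;\lambda)\big(1-(1+\Delta)^{j-1}e^{-\lambda\Delta}\big).$$
Consequently,
$$|b_1|\le\lambda\Delta\operatorname{poi}(1;\lambda),\qquad|b_j|\le2^j\Delta\operatorname{poi}(j;\lambda)\quad(j\ge2).\tag{17}$$
The count $j$ has probability at least $\operatorname{poi}(j;\lambda)/2$. The squared Hellinger distance between the two laws of a record is therefore at most
$$4\sum_{j\ge1}b_j^2/\operatorname{poi}(j;\lambda)\le C\lambda^2\Delta^2.$$
For the whole vector of records, it is at most $Cn^2z_n\pi(B)\Delta^2\le C\varepsilon$. For small $\varepsilon$, a maximal coupling of the vectors gives $\Pr(R=0)\ge0.9$.

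*Case III.* Equations (16) and (17) give $ER\le Cn^2z_n\pi(B)\Delta\le C\kappa\varepsilon\sqrt n$. So $\Pr(R\le\tau\sqrt n)\ge0.9$ for $\tau=10C\kappa\varepsilon$.

**Separation of the MLEs.** Put $\mu^\pm=\langle\pi\phi^\pm\rangle$. The contribution of $B$ to either mean has variance at most $\sum_B\pi^2\le\pi(B)/n=o(1/n)$. By (15),
$$\sqrt n(\mu^+-\mu^-)\ge c\varepsilon-o_p(1).$$
The two empirical feature means differ by at most $2R/n$, and each is within $O_p(n^{-1/2})$ of its own $\mu^\pm$. Also $I^+-I^-\to0$ and $2\pi_2\le I^\pm\le1$. Expansion (1), which is uniform over block models, gives
$$\sqrt n\,|\hat\theta_{\rm mle}^+-\hat\theta_{\rm mle}^-|\ge c\varepsilon-2R/\sqrt n-o_p(1).$$
On the event that both $p^\pm$ belong to $\mathcal U_n$, $\beta$-efficiency then implies
$$\sqrt n\,|\hat\theta^+-\hat\theta^-|\ge c\varepsilon-2R/\sqrt n-o_p(1).\tag{18}$$

**Contradiction.** In Cases I and II, with probability at least $0.8$ for large $l$, both distributions are admissible and the labelled samples are identical. Localization forces $\hat\theta^+=\hat\theta^-$, contrary to (18).

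In Case III, the robustness constant is finite in each model. Choose $\Gamma_0$ that is valid with prior probability at least $0.99$, and hence at least $0.98$ under either sign of $\sigma_l$. This choice precedes the choice of $\kappa$.

When $R\le\tau\sqrt n$, replace the differing observations in both samples by state $1$. The labelled samples become identical, and so do their estimates. B-robustness gives $\sqrt n|\hat\theta^+-\hat\theta^-|\le2\Gamma_0\tau$. All the required events hold together with probability at least $0.8$ for large $l$. By (18),
$$c\varepsilon\le2(\Gamma_0+1)\tau=20C(\Gamma_0+1)\kappa\varepsilon.$$
This is false for sufficiently small $\kappa$. ∎

## References

1. T. Takenouchi. Parameter estimation for unnormalized discrete models via empirically localized deformed Bregman divergence. arXiv:2609.30713, 2026.
2. T. Takenouchi and T. Kanamori. Statistical inference with unnormalized discrete models and localized homogeneous divergences. *JMLR* 18(56), 2017.
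3. M. Uehara, T. Kanamori, T. Takenouchi and T. Matsuda. A unified statistically efficient estimation framework for unnormalized models. *AISTATS*, 2020. arXiv:1901.07710.
4. D. G. Simpson. Minimum Hellinger distance estimation for the analysis of count data. *JASA* 82, 1987.
5. B. G. Lindsay. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.* 22, 1994.
6. I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika* 40, 1953.
7. G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
8. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
9. A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.
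10. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
11. L. Beretta and J. Tětek. Better sum estimation via weighted sampling. arXiv:2110.14948.
12. B. J. Braams. Estimating the missing mass, partition function or evidence for a case of sampling from a discrete set. arXiv:2603.13207, 2026.
13. J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
14. *NIST Digital Library of Mathematical Functions*, Chapter 18.
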